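# A BAHADUR–KIEFER LAW FOR THE MONGE–KANTOROVICH EMPIRIC-QUANTILE PROCESSES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

We prove an exact Bahadur–Kiefer law for optimal transport quantiles in the plane. The reference law is uniform on a disc or a square, and the population potential is assumed to be $C^4$ and uniformly convex. Suprema are taken over a compact set with nonempty interior, away from the boundary, in a norm determined by the Hessian of the potential. The empirical and quantile processes each have supremum almost surely asymptotic to $\log n/(2\sqrt\pi)$, while that of their sum is asymptotic to $(\log n\log\log n/(2\pi))^{1/2}$. We also find both constants for Nadaraya-type perturbations with a bounded, centered, compactly supported kernel, uniformly over bandwidths up to $n^{-1/3}$.

*Key words and phrases:* Bahadur–Kiefer law, Monge–Kantorovich quantiles, kernel perturbation, Chung–Smirnov property, optimal matching, logarithmically correlated fields.

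## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a law $\mu$, and let $\mu_n$ be the empirical measure of the first $n$. On the line, $\mu_n$ supplies estimators of both the distribution function (d.f.) and the quantile function. Nadaraya [22] proposed computing them from the perturbed measure
$$\hat\mu_n=\mu_n*k_\lambda, \tag{1.1}$$
where $k_\lambda$ is the law of $\lambda Z$ and $Z$ has density $k$. The bandwidth $\lambda=0$ returns $\mu_n$.

The empirical process is a sum of independent terms, but the quantile process is not. Bahadur [5] discovered that the two nearly cancel, and Kiefer [17] measured what is left. For uniform observations and $\lambda=0$, their sum $R_n$ satisfies
$$\limsup_{n\to\infty} n^{1/4}(\log n)^{-1/2}(\log\log n)^{-1/4}\sup|R_n|=2^{-1/4}\quad\text{a.s.} \tag{1.2}$$
Ralescu [23] studied the robustness of (1.2) under the perturbation (1.1). He obtained the same law for bandwidths of order about $n^{-1/2}$ or smaller, together with the usual Chung–Smirnov constant. His motivating question was when smoothing makes a substantial difference.

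Optimal transport extends both functions to several dimensions (see [9], [12], [16]). Let $\Omega\subset\mathbb R^2$ be an open disc or square of unit area. By Brenier's theorem [7], there are convex functions $\psi$ and $\hat\psi_n$ whose gradients carry the uniform law on $\Omega$ to $\mu$ and $\hat\mu_n$. The Monge–Kantorovich quantile function is $Q=\nabla\psi$, and the d.f. is $F=Q^{-1}$. Their estimators are arbitrary selections
$$\hat Q_n(u)\in\partial\hat\psi_n(u),\qquad \hat F_n(x)\in\operatorname*{arg\,max}_{u\in\bar\Omega}\{\langle x,u\rangle-\hat\psi_n(u)\}.$$
On the line this construction gives Nadaraya's estimators.

Two lines of research bear on these maps.

(i) *(Multivariate quantiles.)* Uniform consistency was proved by Chernozhukov et al. [9] and Hallin et al. [16]. Ghosal and Sen [12] deduced a local uniform rate from an $L^2$ rate. Manole et al. obtained $L^2$ rates [20] and pointwise central limit theorems for smoothed maps on a torus of dimension at least three [21]. For the potentials, see González-Sanz, Mordant and Sheng [15].

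(ii) *(Random matching.)* Caracciolo et al. [8] predicted that the optimal displacement is approximately the electrostatic field of $\mu_n-\mu$. This was confirmed for the cost in [4] and for the map in the $L^2$ sense in [3], [10]. Goldman, Huesmann and Otto [14] proved a local linearization, down to the microscopic scale, for transport between Lebesgue measure and a measure close to it. Goldman and Huesmann [13] used it to obtain Gaussian fluctuations of averaged displacements.

We know of no counterpart of (1.2) in this theory. Put $H=\nabla^2\psi$ and
$$\hat Z_n(u)=\sqrt n\,[\hat F_n(Q(u))-u],\qquad \hat V_n(u)=\sqrt n\,H(u)^{-1}[\hat Q_n(u)-Q(u)].$$
Our question is *whether these processes still cancel, what the exact size of their sum*
$$\hat R_n(u)=\hat Z_n(u)+\hat V_n(u) \tag{1.3}$$
*is, and how much smoothing the answer tolerates.* We fix a compact set $A\subset\Omega$ with nonempty interior and use the norm
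$$\|w\|=\sup_{u\in A}\frac{\langle H(u)w(u),w(u)\rangle^{1/2}}{(\det H(u))^{1/4}}. \tag{1.4}$$
It is equivalent to the usual supremum norm on $A$ and makes the limits distribution-free.

We obtain two laws, for $\psi$ of class $C^4$ and uniformly convex, and for $k$ bounded, centered and compactly supported (Conditions 2.1 and 2.2).

(1) *Bahadur–Kiefer law.* For $\lambda=0$,
$$\lim_{n\to\infty}\frac{\|\hat R_n\|}{(\log n\,\log\log n)^{1/2}}=\frac1{\sqrt{2\pi}}\quad\text{a.s.} \tag{1.5}$$
Among bandwidths $\lambda_n\le n^{-1/3}$, this law persists exactly when $\lambda_n\le n^{-1/2}(\log n)^{1/2+o(1)}$. For $\lambda_n=n^{-1/2}(\log n)^\gamma$ with $\frac12\le\gamma\le1$, the limit is $((1-\gamma)/\pi)^{1/2}$.

(2) *Chung–Smirnov law.* For $\lambda=0$,
$$\lim_{n\to\infty}\frac{\|\hat Z_n\|}{\log n}=\lim_{n\to\infty}\frac{\|\hat V_n\|}{\log n}=\frac1{2\sqrt\pi}\quad\text{a.s.} \tag{1.6}$$
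For $\lambda_n=n^{-\gamma}$ with $\frac13\le\gamma\le\frac12$, the limit is $\gamma/\sqrt\pi$.

Thus the cancellation survives in the plane, although the relative size of the remainder is only $(\log\log n/\log n)^{1/2}$. Also, in contrast with the line, smoothing reduces the uniform error to first order.

Section 2 approximates both processes by a single linear field and derives (1.6). The Bahadur–Kiefer law is Theorem 3.1 in Section 3, and Section 4 records some consequences. We do not treat the boundary of $\Omega$, unbounded supports, or dimensions above two.

## 2. Linear approximation of the perturbed kernel processes

Throughout we write
$$L=\log n,\qquad \ell=\ell_n=(L/n)^{1/2},\qquad a=\max(\lambda,\ell),\qquad \alpha_n=\sqrt n\,(\mu_n-\mu).$$
"Eventually" means almost surely for all sufficiently large $n$. The constants $c,C$ and those implied by $O(\cdot)$ are nonrandom. They do not depend on $n$, $\lambda$ or the points involved.

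**Condition 2.1.** *The law $\mu$ is the image of the uniform law on $\Omega$ under $Q=\nabla\psi$, where $\psi\in C^4(\mathbb R^2)$ and the eigenvalues of $\nabla^2\psi$ are bounded away from $0$ and $\infty$.*

**Condition 2.2.** *The kernel $k$ is a bounded probability density with mean zero, supported in the unit disc, and $0\le\lambda\le n^{-1/3}$.*

Condition 2.1 holds if $\mu$ is uniform on $\Omega$. It also holds if $\Omega$ is the disc and $\mu$ has a positive $C^\infty$ density on the closure of a bounded, smooth, uniformly convex domain. In that case $\psi$ is smooth with positive definite Hessian on $\bar\Omega$ by [25]. To extend it, cut off a smooth extension and add a large radial convex function vanishing on $\Omega$.

Under Condition 2.1, $Q$ is a bi-Lipschitz diffeomorphism of $\mathbb R^2$. The law $\mu$ has density $f=\det\nabla F$ on $S=Q(\Omega)$. The matrix
$$\Sigma(x)=f(x)^{-1/4}(\nabla F(x))^{1/2}$$
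has determinant one, and (1.4) reads $\|w\|=\sup_{u\in A}|\Sigma(Q(u))^{-1}w(u)|$.

Fix a smooth radial probability density $\phi$ supported in the unit disc. Let $\phi_r(z)=r^{-2}\phi(z/r)$ and $J_r(z)=(z/r)\phi_r(z)$. For $0<s\le t\le1$ define the truncated Coulomb kernel
$$\Psi_{s,t}(z)=\int_s^tJ_r(z)\,dr=\frac{z}{2\pi|z|^2}\int_{|z|/t\le|y|\le|z|/s}\phi(y)\,dy, \tag{2.1}$$
and put
$$\Gamma_{s,t}(x,y)=f(x)^{-1/2}\,\Psi_{s,t}\big(\Sigma(x)(x-y)\big),\qquad W_{s,t}(x)=\alpha_n\Gamma_{s,t}(x,\cdot),\qquad W_s=W_{s,1}. \tag{2.2}$$
The field $W_a$ takes the part that the ordinary empirical process plays on the line.

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2, and let $A\subset\Omega$ be compact. Eventually the following hold for all $\lambda\le n^{-1/3}$ and $u\in A$, with $x=Q(u)$.*

(a) *The set $\partial\hat\psi_n(u)$ has diameter $O(\ell)$. Each of its points $x'$ satisfies $|x'-x|\le CL/\sqrt n$ and*
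$$\sqrt{nf(x)}\,\Sigma(x)(x-x')=W_a(x')+O(\sqrt L). \tag{2.3}$$

(b) *For all selections $\hat F_n$ and $\hat Q_n$,*
$$\Sigma(x)^{-1}\hat Z_n(u)=W_a(x)+O(\sqrt L),\qquad \Sigma(x)^{-1}\hat V_n(u)=-W_a(\hat Q_n(u))+O(\sqrt L). \tag{2.4}$$

**Theorem 2.2.** *If in addition $A$ has nonempty interior, then almost surely*
$$\sup_{0\le\lambda\le n^{-1/3}}\left|\frac{\|\hat Z_n\|}{\log(1/a)}-\frac1{\sqrt\pi}\right|\to0,$$
*and the same holds for $\hat V_n$.*

The proof of Theorem 2.1 follows the plan of [14]: control the oscillation of the displacement scale by scale, and then identify the accumulated shift. Since $Q$ is a general nonlinear map here, we give a direct proof, based on a local form of the duality argument behind $L^2$ stability. We need two lemmas.

Suppose that a nonrandom class of functions $\xi$ has an $n^{-1}$-net of size $n^{O(1)}$ in the supremum norm. By Bernstein's inequality and the Borel–Cantelli lemma, eventually
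$$|\alpha_n\xi|\le C\big\{(L\,\mu|\xi|^2)^{1/2}+n^{-1/2}(L\sup|\xi|+1)\big\} \tag{2.5}$$
on the whole class. Every class to which we apply (2.5) either has polynomial size or depends on a bounded finite-dimensional parameter with Lipschitz constant $n^{O(1)}$.

Call $\xi$ a *bump of width $s$* if $|\xi(y)|\le Cs/(|y-x|+s)^2$ for some $x$. A bump has $\mu|\xi|^2=O(1)$. If $s\ge\ell$, the bound (2.5) is $O(\sqrt L)$.

From (2.1) we have, for $x$ in a bounded set and some $C_0\ge1$,
$$|\Gamma_{s,t}|\le\frac C{|x-y|+s},\qquad |\nabla\Gamma_{s,t}|\le\frac C{(|x-y|+s)^2},\qquad \Gamma_{s,t}=0\ \text{ if }|x-y|\ge C_0t. \tag{2.6}$$

**Lemma 2.1.** *Let $K\subset S$ be compact, $x,x'\in K$, $\ell\le s\le t\le1$, and let $v$ be a unit vector. Then*
$$\mu\langle\Gamma_{s,t}(x,\cdot),v\rangle^2=\frac1{4\pi}\log\frac ts+O(1), \tag{2.7}$$
$$\mu\langle\Gamma_{s,t}(x,\cdot)-\Gamma_{s,t}(x',\cdot),v\rangle^2=\frac1{2\pi}\log_+\frac{|x-x'|}s+O(1)\quad\text{if }|x-x'|\le t. \tag{2.8}$$
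*Eventually, for all such $x,x',s,t$,*
$$|W_{s,t}(x)|^2\le CL\log\frac{2t}s,\qquad |W_{s,t}(x)-W_{s,t}(x')|^2\le CL\log\Big(2+\frac{|x-x'|}s\Big). \tag{2.9}$$

*Proof.* For $s\le|z|\le t$ we have $\Psi_{s,t}(z)=z/(2\pi|z|^2)+O(|z|/t^2)$. The substitution $z=\Sigma(x)(x-y)$ preserves area, and the density of $\mu$ at $y$ is $f(x)+O(|x-y|)$. Integration in polar coordinates gives (2.7).

Put $r=|x-x'|/(2C_0)$. If $r\le s$, the difference in (2.8) is a bump. Otherwise write $\Gamma_{s,t}=\Gamma_{s,r}+\Gamma_{r,t}$. The functions $\Gamma_{s,r}(x,\cdot)$ and $\Gamma_{s,r}(x',\cdot)$ have disjoint supports, and (2.7) applies to each. The remaining difference is a bump of width $r$, whose inner products with these two functions are $O(1)$ by (2.6). This proves (2.8). Now (2.9) follows from (2.5). $\square$

For a Lipschitz function $\zeta$ set
$$\|\nabla\zeta\|_*^2=\int\operatorname*{ess\,sup}_{B(y,\ell)}|\nabla\zeta|^2\,dy.$$
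By a covering argument, this quantity changes by a bounded factor if $\ell$ is replaced by $C\ell$ or a bi-Lipschitz change of variables is made.

**Lemma 2.2.** *Let $K\subset S$ be compact. There is $r_K>0$ such that eventually, for all $\lambda\le n^{-1/3}$,*
$$\int_\Omega|\hat Q_n-Q|^2\le C\ell^2, \tag{2.10}$$
$$\Big|\int\zeta\,d(\hat\mu_n-\mu)\Big|\le C\ell r\,\|\nabla\zeta\|_*. \tag{2.11}$$
*Here $\zeta$ is any Lipschitz function supported in a disc contained in $K$, of radius $r\in[\ell,r_K]$.*

*Proof.* Let $d_2$ be the quadratic Wasserstein distance. For $N$ uniform points in the unit square, the distance between the empirical and uniform laws has mean $O((\log(N+1)/N)^{1/2})$; see [1], [4]. This distance is an $N^{-1/2}$-Lipschitz function of the points, and the uniform law is a Lipschitz image of a Gaussian law. By Gaussian concentration, for $N\le n$ the distance exceeds $C(L/N)^{1/2}$ with probability at most $n^{-10}$.

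The disc is an area-preserving Lipschitz image of the square. Hence $\mu$ is a Lipschitz image of the uniform law on the square, and eventually $d_2(\mu_n,\mu)\le C\ell$.

The laws of $X_1+sZ$ solve the continuity equation with velocity $v_s(x)=\mathbf E(Z\mid X_1+sZ=x)$. We have $|v_s|\le1$ everywhere, and $|v_s(x)|\le Cs$ if $B(x,s)\subset S$. This inclusion fails at $x=X_1+sZ$ with probability $O(s)$. The $d_2$-length of a curve is at most the integral of the $L^2$ norm of its velocity [2, Theorem 8.3.1]. Thus $d_2(\mu*k_\lambda,\mu)\le C\lambda^{3/2}$. Since convolution contracts $d_2$, we get $d_2(\hat\mu_n,\mu)\le C\ell$.

We now repeat the stability argument of [20]. The function $D(u,y)=\psi(u)+\psi^*(y)-\langle u,y\rangle$ is comparable to $|y-Q(u)|^2$. Let $(X,Y)$ be an optimal coupling of $\mu$ and $\hat\mu_n$, and let $U=F(X)$. Optimality of $\hat Q_n$ gives
$$\mathbf ED(U,\hat Q_n(U))\le\mathbf ED(U,Y)\le C\ell^2,$$
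which is (2.10).

For (2.11), let $\nu_n$ be the empirical measure of the uniform points $F(X_i)$. Consider all squares $T\subset\Omega$ composed of cells of a grid of mesh $\ell$. There are $O(n^2)$ of them. Let $T$ have side $t$ and put $\kappa=\nu_n(T)/t^2$. Apply Bernstein's inequality, and then the first paragraph conditionally on the number of points in $T$. Eventually, for all $T$,
$$|\kappa-1|\le C\ell/t,\qquad d_2(\nu_n|_T,\ \kappa\,du|_T)\le C\ell t.$$
In particular, every cell has $\nu_n$-mass $O(\ell^2)$.

If $r_K$ is small, $\tilde\zeta=\zeta\circ Q$ is supported in such a square with $t\asymp r$. Let $G$ be the Hardy–Littlewood maximal function of $|\nabla\tilde\zeta|$. We use the standard inequality
$$|\tilde\zeta(u)-\tilde\zeta(u')|\le C|u-u'|\,(G(u)+G(u')).$$
The supremum of $G$ on a cell is at most the infimum, on that cell, of the maximal function of $\operatorname{ess\,sup}_{B(\cdot,2\ell)}|\nabla\tilde\zeta|$. The maximal theorem therefore gives
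$$\int_TG^2\,(d\nu_n+du)\le C\|\nabla\zeta\|_*^2.$$
Integrate the standard inequality against the optimal coupling on $T$ and apply the Cauchy–Schwarz inequality. The cost of replacing $\kappa$ by $1$ is controlled by $\int|\tilde\zeta|\le Cr^2\|\nabla\zeta\|_*$. This proves (2.11) for $\lambda=0$.

For $\lambda>0$, enlarge $K$ slightly and average over translates of $\zeta$. The remaining bias is $O(\lambda^2\int|\zeta|)$, and $\lambda^2\le\ell$. $\square$

*Proof of Theorem 2.1.* **Step 1. Localization.** Fix $u_0\in A$ and put $x_0=Q(u_0)$, $f_0=f(x_0)$, $\Sigma_0=\Sigma(x_0)$. Pass to the coordinates $\Sigma_0(x-x_0)$ and $f_0^{-1/2}\Sigma_0^{-1}(u-u_0)$. Gradients of convex functions remain such, the reference law has density $f_0$, and $Q(u)=u+O(|u|^2)$. Lemma 2.2 remains valid, and all constants below are uniform in $u_0$.

Let $g=\hat\psi_n-\psi$. Since $g+C|u|^2$ is convex, the gradient bound for convex functions [11, Section 6.3] and Poincaré's inequality give, for every vector $h$,
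$$\sup_{B(u,t)}|\partial g-h|\le Ct+Ct^{-2}\int_{B(u,2t)}|\nabla g-h|. \tag{2.12}$$

Write $B_r=B(0,r)$ and let $r_0$ be a small constant. For $r\le r_0$ put $h(r)=\int\phi_r\nabla g$. Let $w=g-\langle h(r),\cdot\rangle-b$, where $b$ gives $w$ mean zero on $B_r$, and define
$$e(r)=r^{-1}\|\nabla w\|_{L^2(B_r)},\qquad m(r)=r^{-2}\|w\|_{L^2(B_r)}.$$
Up to constant factors, these are the least values obtainable by subtracting any affine function from $g$. We have $m(r)\le Ce(r)$ and, using (2.10) for the second inequality,
$$e(s)+|h(s)-h(r)|\le Ce(r)\quad(r/8\le s\le r),\qquad e(r)+|h(r)|\le C\ell/r. \tag{2.13}$$

Call $r\in[M\ell,r_0]$ *flat* if $e(r)\le\varepsilon_0r$ and $|h(r)|\le r_0$. Here $\varepsilon_0$ is small and $M$ is large. The constants in Steps 1 and 2 do not depend on $M$.

Let $r$ be flat and $h=h(r)$. By (2.12) with $t=\sqrt{\varepsilon_0}\,r$, we have $|\partial w|\le C\sqrt{\varepsilon_0}\,r$ on $B_{r/2}$. For small $\varepsilon_0$ and $r_0$ it follows that
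$$|\hat Q_n(u)-h-u|\le r/100\quad\text{on }B_{r/2}.$$
By monotonicity of $\hat Q_n$ along rays, $\hat Q_n(u)-h\in B_{r/4}$ forces $u\in B_{r/3}$. The same is true of $Q(u)\in B_{r/4}$. Since $f$ is locally Lipschitz, every Lipschitz $\zeta$ supported in $B_{r/4}$ satisfies
$$f_0\int_{B_{r/3}}\big[\zeta(\hat Q_n-h)-\zeta(Q)\big]\,du=\int\zeta(y-h)\,(\hat\mu_n-\mu)(dy)+O\Big(|h|\int|\zeta|\Big). \tag{2.14}$$
By (2.11), the right side is $O((\ell+r|h|)\,r\|\nabla\zeta\|_*)$.

If $\zeta$ is smooth, use $\hat Q_n-h-Q=\nabla w$ and $Q(u)=u+O(r^2)$. Taylor's formula shows that the left side of (2.14) equals
$$f_0\int\langle\nabla\zeta,\nabla g\rangle+O\big(r^2\sup|\nabla^2\zeta|\,\{e(r)^2+r^2e(r)\}\big). \tag{2.15}$$

**Step 2. Two inequalities.** Put
$$\delta(r)=\ell+r|h(r)|+re(r)+e(r)^2/r.$$
We claim that, for flat $r$ and $0<\theta\le1/100$,
$$m(\theta r)\le C\theta e(r)+C_\theta\delta(r), \tag{2.16}$$
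$$e(r/8)^2\le C\{m(r)+\delta(r)\}\{e(r)+\ell\}. \tag{2.17}$$
Here $C$ does not depend on $\theta$, and we may take $C_\theta\ge1$.

To prove (2.16), let $\bar w=\phi_{\theta^3r}*w$. Applying (2.14) and (2.15) to translates of $\phi_{\theta^3r}$ gives $|\Delta\bar w|\le C_\theta\delta(r)/r$ on $B_{r/5}$. On this disc write $\bar w=w_1+w_2$, where $w_2$ is the logarithmic potential of $1_{B_{r/5}}\Delta\bar w$ and $w_1$ is harmonic. Then $|\nabla w_2|\le C_\theta\delta(r)$. The interior estimate for harmonic functions gives
$$|\nabla^2w_1|\le\{Ce(r)+C_\theta\delta(r)\}/r\quad\text{on }B_{r/10}.$$
Also $\|w-\bar w\|_{L^2(B_{r/5})}\le C\theta^3r^2e(r)$. Subtracting the affine function $\bar w(0)+\langle\nabla w_1(0),\cdot\rangle$ from $w$ on $B_{\theta r}$ proves (2.16).

To prove (2.17), put $u^*=F(\hat Q_n(u)-h)$ for $u\in B_{r/3}$. Then $u^*\in B_r$, and $Q(u^*)$ is a subgradient of $\hat\psi_n-\langle h,\cdot\rangle$ at $u$. Hence, for almost every $u$,
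$$w(u^*)-w(u)\ge\langle Q(u^*),u^*-u\rangle-\psi(u^*)+\psi(u)\ge c|Q(u^*)-Q(u)|^2=c|\nabla w(u)|^2.$$
Take a cutoff $\chi$ with $1_{B_{r/6}}\le\chi\le1_{B_{r/4}}$ and $|\nabla\chi|\le C/r$. Use $\zeta=\chi\cdot(w\circ F)$ in (2.14). The integrand on the left is
$$\chi(\hat Q_n-h)\,[w(u^*)-w(u)]+[\chi(\hat Q_n-h)-\chi(Q)]\,w(u).$$
Since $\chi(\hat Q_n-h)=1$ on $B_{r/8}$, the left side is at least
$$cr^2e(r/8)^2-Cr^2e(r)m(r).$$
On the other hand, $\sup_{B(u,t)}|w|\le|w(u)|+t\sup_{B(u,t)}|\partial w|$. Together with (2.12) at $t=C\ell$, this gives $\|\nabla\zeta\|_*\le Cr\{e(r)+\ell\}$. Our bound for the right side of (2.14) now yields (2.17).

**Step 3. Iteration.** Let $r_j=8^{-j}r_0$ and let $\theta$ be a small power of $1/8$. We show that, for suitable $\Lambda\ge1$ and $M$, the bounds $e(r_i)\le\Lambda\ell$ for $i\le j$ imply $e(r_{j+1})\le\Lambda\ell$ whenever $r_j\ge M\ell$.

These bounds and (2.13) give $|h(r_i)|\le C\Lambda\ell\log(1/r_i)$. So the radii $r_i$, $i\le j$, are flat if $M\ge\Lambda/\varepsilon_0$ and $n$ is large. Moreover,
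$$\delta(r_i)\le\Lambda\ell\,\{Cr_i\log(1/r_i)+\Lambda^{-1}+\Lambda/M\}.$$
Given $\theta$, choose $r_*\le r_0$, then $\Lambda$, then $M$, so that the braces are at most $\theta/C_\theta$ when $r_i\le r_*$. In doing so, take $\Lambda$ large enough that (2.13) gives $e(r)\le\Lambda\ell$ for all $r\ge\theta r_*/8$. This starts the induction.

If $r_j\le\theta r_*$, then (2.16) at radius $r_j/\theta$ gives $m(r_j)\le C\theta\Lambda\ell$. By (2.17),
$$e(r_{j+1})^2\le C\theta\Lambda^2\ell^2,$$
with $C$ independent of $\theta$ and $\Lambda$. Choosing $\theta\le1/C$ completes the induction.

Let $x'\in\partial\hat\psi_n(0)=\partial g(0)$. Use (2.13) between consecutive scales and (2.12) at the last one. For all $M\ell\le r\le r_0$ we obtain
$$e(r)\le C\ell,\qquad |h(r)|\le C\ell\log(1/r),\qquad |x'-h(r)|\le C\ell\log(r/\ell). \tag{2.18}$$
In particular, $\partial\hat\psi_n(0)$ has diameter $O(\ell)$ and $|x'|\le C\ell L$. After increasing $M$ once more, all these radii are flat.

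**Step 4. Identification of the shift.** We have $\partial_s\phi_s=-\operatorname{div}J_s$, and $J_s$ is a gradient field. Integrating by parts twice gives, for $i=1,2$,
$$\frac d{ds}h^i(s)=-\int\langle\nabla J_s^i,\nabla g\rangle.$$
Let $M\ell\le s\le s_0=r_0/4$. Apply (2.14) and (2.15) with $r=4s$ and $\zeta=J_s^i$. Since $J_s$ is odd, (2.18) yields
$$f_0\frac d{ds}h(s)=\int J_s(h(4s)-y)\,(\hat\mu_n-\mu)(dy)+O\big(\ell^2s^{-2}+\ell\log(1/s)\big).$$
By (2.11), the map $z\mapsto\int J_s(z-y)(\hat\mu_n-\mu)(dy)$ has derivative $O(\ell/s^2)$. Replacing $h(4s)$ by $x'$ therefore costs $O(\ell^2s^{-2}\log(s/\ell))$. Each of these errors has integral $O(\ell)$ over $[M\ell,s_0]$. Also $h(s_0)=O(\ell)$ and $h(M\ell)=x'+O(\ell)$. Integrating and returning to the original coordinates, we find
$$f_0\Sigma_0(x_0-x')=\int\Psi_{M\ell,s_0}\big(\Sigma_0(x'-y)\big)\,(\hat\mu_n-\mu)(dy)+O(\ell). \tag{2.19}$$

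Replacing $\mu$ by $\mu*k_\lambda$ in this integral costs $O(\lambda^2)$. Next consider the function
$$y\mapsto\int k(z)\,\Psi_{M\ell,s_0}\big(\Sigma_0(x'-y-\lambda z)\big)\,dz-\Psi_{a,s_0}\big(\Sigma_0(x'-y)\big).$$
For $|y-x'|\le Ca$ both terms are $O(1/a)$, because $k$ is bounded. Farther away the lower cutoffs have no effect, and the gradient bound applies. So this function is a bump of width $a$.

By (2.5), the integral in (2.19), multiplied by $(n/f_0)^{1/2}$, equals
$$\alpha_n\big[f_0^{-1/2}\Psi_{a,s_0}(\Sigma_0(x'-\cdot))\big]+O(\sqrt L).$$
Replacing $(f_0,\Sigma_0)$ by $(f(x'),\Sigma(x'))$ changes the function in brackets by $O(\ell L/(|x'-y|+a))$, which is negligible by (2.5). Finally, $W_{s_0,1}=O(\sqrt L)$. This proves (2.3). The bound $|x'-x_0|\le CL/\sqrt n$ then follows from (2.9).

**Step 5. Part (b).** The formula for $\hat V_n$ follows from (2.3), since $\Sigma^{-1}\nabla F=\sqrt f\,\Sigma$.

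For $\hat Z_n$, apply (a) on a closed $\varepsilon$-neighborhood of $A$ contained in $\Omega$. Let $u'=\hat F_n(x)$. Suppose that $|u'-u|>\varepsilon$, and let $u''$ be the point of the segment $[u,u']$ at distance $\varepsilon$ from $u$. Monotonicity gives $\langle\hat Q_n(u'')-x,u''-u\rangle\le0$. By (a) and uniform convexity, the same quantity is at least $c\varepsilon^2-o(1)$, a contradiction.

Thus (a) applies at $u'$, with $x\in\partial\hat\psi_n(u')$. Since
$$u'-u=\nabla F(x)(Q(u')-x)+O(L^2/n),$$
the formula for $\hat Z_n$ follows. $\square$

To obtain exact constants we need sharper tail bounds. Let $K\subset S$ be a compact neighborhood of $Q(A)$. For $\rho$ a power of two, let $\mathcal F_\rho$ record the dyadic square of side $\rho$ containing each of $X_1,\dots,X_n$. Given $\mathcal F_\rho$, the observations are independent, each with law $\mu$ conditioned on its square.

Call a dyadic square $T\subset K$ of side $\rho\ge\ell L^2$ *regular* if $|\alpha_n(T)|\le C_1\rho\sqrt L$. By (2.5), we can fix $C_1$ so that eventually all such squares are regular.

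**Lemma 2.3.** (a) *Let $\mathcal X$ be a nonrandom family of at most $p$ real functions with $\sup|\xi|\le C/\ell_N$ and $\mu\xi^2\le\sigma^2$. Suppose that $\sigma\to\infty$ and $\log p\asymp\log N$ as $N\to\infty$. For fixed $\eta>0$ and large $N$,*
$$\mathbf P\Big\{\max_{n\le N}\max_{\xi\in\mathcal X}\sqrt n\,\alpha_n\xi>(1+\eta)\sigma\sqrt{2N\log p}\Big\}\le p^{-\eta}.$$

(b) *Let $T$ be regular with side $\rho$. Let $\xi$ be a real function, possibly depending on $\mathcal F_\rho$, which vanishes off $T$. Suppose that $\sup|\xi|\le C/\ell$, $\mu|\xi|\le C\rho$ and $\sigma^2=\mu\xi^2\to\infty$. If $t\asymp\sqrt L$, then*
$$\mathbf P\{\alpha_n\xi\ge t\sigma\mid\mathcal F_\rho\}\ge\exp\{-(1+o(1))t^2/2\}.$$
*Such events for distinct squares are conditionally independent.*

*Proof.* Part (a) follows from the maximal form of Bernstein's inequality and a union bound. In the denominator of Bernstein's exponent, the ratio of the linear term to the variance term is $O(1/\sigma)$.

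In (b), the conditional mean of $\alpha_n\xi$ is $\alpha_n(T)\,\mu\xi/\mu(T)=O(\sqrt L)=o(t\sigma)$. The conditional variance is
$$\frac{\mu_n(T)}{\mu(T)}\Big(\sigma^2-\frac{(\mu\xi)^2}{\mu(T)}\Big)=(1+o(1))\sigma^2.$$
The centered summands are bounded by $b=C/\sqrt L$. Kolmogorov's lower exponential inequality [18, Lemma 8.1] gives the stated bound for any sum of independent centered terms bounded by $b$, with variance $\sigma^2$, provided $t\to\infty$ and $tb/\sigma\to0$. Both requirements hold here. $\square$

Fix a dyadic square $T_0$ whose closure lies in the interior of $Q(A)$. Write $x_T$ for the center of a square $T$. Put $\varepsilon_1=1/(8C_0)$ and $v_1=(1,0)$. The next lemma adapts the multiscale counting used for the Gaussian free field in [6].

**Lemma 2.4.** *Fix $0<\tau<1$. Eventually, for every power of two $\rho\in[\ell L^2,2n^{-1/3}]$, at least $\rho^{-2(1-\tau)}$ dyadic squares $T\subset T_0$ of side $\rho$ satisfy*
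$$|W_\rho(x_T)|\ge\tau\pi^{-1/2}\log(1/\rho).$$

*Proof.* Fix a large integer $j_0$ and put $q=\rho^{-1/j_0}$. Choose powers of two $\rho_j\asymp q^{-j}$, $2\le j\le j_0$, with $\rho_{j_0}=\rho$. The children of a square $T$ of side $\rho_j$ are its dyadic subsquares of side $\rho_{j+1}$ lying in the concentric square of half the side. Their number is of order $q^2$.

For a child $T'$ put
$$\xi_{T'}(y)=\langle\Gamma_{\rho_{j+1},\,\varepsilon_1\rho_j}(x_{T'},[y]),v_1\rangle,$$
where $[y]$ is the center of the square of side $\rho_{j+1}$ containing $y$. This function vanishes off $T$, and $\alpha_n\xi_{T'}$ is $\mathcal F_{\rho_{j+1}}$-measurable. Replacing $[y]$ by $y$ changes it by a bump. Hence (2.7) gives $\mu\xi_{T'}^2\sim(4\pi)^{-1}\log q$.

Call $T'$ *good* if $\alpha_n\xi_{T'}\ge(\tau/\pi)^{1/2}\log q$. If $T$ is regular, Lemma 2.3(b) shows that this has conditional probability at least $q^{-2\tau-o(1)}$ given $\mathcal F_{\rho_j}$.

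Let $\mathcal T_2$ consist of all squares of side $\rho_2$ in $T_0$, so that $\#\mathcal T_2\asymp q^4$. Let $\mathcal T_{j+1}$ consist of the good children of members of $\mathcal T_j$. Given $\mathcal F_{\rho_j}$, the numbers of good children are independent and bounded by $Cq^2$. If $\#\mathcal T_j\ge q^3$ and its members are regular, Chernoff's inequality gives
$$\#\mathcal T_{j+1}\ge q^{2(1-\tau)-o(1)}\,\#\mathcal T_j$$
except with conditional probability $e^{-cq}$. Since $q\ge n^{1/(4j_0)}$, these probabilities are summable over $j$, $\rho$ and $n$. Eventually, therefore,
$$\#\mathcal T_{j_0}\ge q^{2(1-\tau)j_0+4\tau-o(1)}\ge\rho^{-2(1-\tau)}.$$

Let $T\in\mathcal T_{j_0}$, and let $T'\supset T$ be the dyadic square of side $\rho_{j+1}$. By (2.5) and (2.9),
$$\alpha_n\xi_{T'}=\langle W_{\rho_{j+1},\rho_j}(x_T),v_1\rangle+O(\sqrt L).$$
Sum over $j$ and bound $W_{\rho_2}$ by (2.9). This gives
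$$|W_\rho(x_T)|\ge\big\{(1-2/j_0)(\tau/\pi)^{1/2}-Cj_0^{-1/2}-o(1)\big\}\log(1/\rho),$$
with $C$ independent of $j_0$. Since $\sqrt\tau>\tau$, a large $j_0$ proves the lemma. $\square$

*Proof of Theorem 2.2.* By (2.9), we may round $a$ up to a power of two. There are then $O(L)$ values to consider.

Fix $\eta>0$ and a finite set of unit vectors $v$ with $\max_v\langle z,v\rangle\ge|z|/(1+\eta)$ for all $z$. Divide the integers into blocks with endpoints $N_i=\lfloor(1+\eta)^i\rfloor$. For each $a$ occurring in the block ending at $N_i$, apply Lemma 2.3(a) to the functions $\langle\Gamma_{a,1}(x,\cdot),v\rangle$, with $x$ in an $a$-net of $K$. Here
$$p=Ca^{-2},\qquad \sigma^2=(4\pi)^{-1}\log(1/a)+O(1).$$
The exceptional probabilities are summable over $a$ and $i$. Passing from the net to $K$ costs $O(\sqrt L)$ by (2.9). Thus eventually
$$\sup_K|W_a|\le(1+C\eta)\pi^{-1/2}\log(1/a),$$
and (2.4) gives both upper bounds.

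For the lower bounds, let $\rho$ be the least power of two not smaller than $\max(a,\ell L^2)$. By Lemma 2.4 and (2.9), some $y\in T_0$ has
$$|W_a(y)|\ge(\tau-o(1))\pi^{-1/2}\log(1/a).$$
For $\hat Z_n$, use (2.4) at $u=F(y)$. For $\hat V_n$, note that Theorem 2.1 gives, eventually for all $y\in T_0$,
$$u=\hat F_n(y)\in A,\qquad y\in\partial\hat\psi_n(u),\qquad |\hat Q_n(u)-y|\le C\ell. \tag{2.20}$$
Use (2.4) and (2.9) at this $u$. Letting $\eta\downarrow0$ and $\tau\uparrow1$ completes the proof. $\square$

## 3. The main result

By Theorem 2.1, $\hat R_n$ is essentially an increment of $W_a$ over a distance determined by $W_a$ itself. That distance can be of order $L/\sqrt n$, so the relevant scales lie between $a$ and $L/\sqrt n$. We measure their extent by
$$\beta_n(\lambda)=\frac1{\log\log n}\,\log_+\frac{\log n}{\sqrt n\,\max(\lambda,\ell_n)}\ \in\ [0,\tfrac12]. \tag{3.1}$$

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2, and let $A\subset\Omega$ be compact with nonempty interior. Then almost surely, for all selections $\hat F_n$ and $\hat Q_n$,*
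$$\sup_{0\le\lambda\le n^{-1/3}}\left|\frac{\|\hat R_n\|}{(\log n\,\log\log n)^{1/2}}-\Big(\frac{\beta_n(\lambda)}\pi\Big)^{1/2}\right|\longrightarrow0. \tag{3.2}$$
*In particular, (1.5) holds for the unsmoothed estimators.*

*Proof.* Write $\beta=\beta_n(\lambda)$. Adding the two formulas in (2.4), we obtain
$$\|\hat R_n\|=\sup_{u\in A}\big|W_a(Q(u))-W_a(\hat Q_n(u))\big|+O(\sqrt L). \tag{3.3}$$
Rounding $a$ up to a power of two preserves (3.3) and changes $\beta$ by $O(1/\log L)$. We assume this has been done.

**(i) The upper bound.** By Theorem 2.1(a), the two points in (3.3) lie in $K$ at distance at most $CL/\sqrt n$. Take $\eta$, the unit vectors $v$ and the blocks as in the proof of Theorem 2.2. For the block ending at $N=N_i$, consider the functions
$$\langle\Gamma_{a,1}(x,\cdot)-\Gamma_{a,1}(x',\cdot),v\rangle,$$
where $x,x'$ belong to an $\ell_N$-net of $K$ and $|x-x'|\le C\log N/\sqrt N$.

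There are $O(\ell_N^{-2})$ choices of $x$ and then $O(\log N)$ choices of $x'$. Thus we may take $p=CN$ in Lemma 2.3(a). By (2.8), for large $N$ we may take
$$\sigma^2=(\beta_N(a)+\eta)\,\frac{\log\log N}{2\pi}.$$
The exceptional probabilities are again summable over $a$ and $i$, and passing to the net costs $O(\sqrt L)$. Within a block $\beta_N(a)-\beta_n(a)=o(1)$ uniformly. Hence eventually, for all $\lambda$,
$$\|\hat R_n\|\le(1+C\eta)\Big(\frac{(\beta+2\eta)\,L\log L}\pi\Big)^{1/2}. \tag{3.4}$$

**(ii) The lower bound.** We must find a large increment at the particular displacement chosen by the transport map. We use the coarse counts to predict this displacement, and the remaining randomness to produce the increment.

Fix $\eta>0$ and $0<\tau<1/2$. It suffices to treat bandwidths with $\beta\ge\eta$, since the target value for the others is below $\sqrt\eta$. In particular, $a\le L/\sqrt n$.

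Let $\rho$ be the least power of two not smaller than $\ell L^2$, and let $[y]$ be the center of the dyadic square of side $\rho$ containing $y$. For each such square $T\subset T_0$, define the $\mathcal F_\rho$-measurable quantities
$$w_T=\alpha_n\Gamma_{\rho,1}(x_T,[\,\cdot\,]),\qquad x_T^*=x_T+\frac{\Sigma(x_T)^{-1}w_T}{\sqrt{nf(x_T)}}.$$
The discretization changes the kernel by a bump. By (2.5) and (2.9), eventually
$$w_T=W_\rho(x_T)+O(\sqrt L)=W_a(x_T)+O\big(\sqrt{L\log L}\big). \tag{3.5}$$

Call $T$ *admissible* if it is regular and
$$L/\log L\le|w_T|\le L\log L.$$
This property is $\mathcal F_\rho$-measurable. By Lemma 2.4, (2.9) and (3.5), eventually there are at least $\rho^{-2(1-\tau)}=n^{1-\tau-o(1)}$ admissible squares.

For an admissible $T$ put
$$\xi_T=\langle\Gamma_{a,\varepsilon_1\rho}(x_T^*,\cdot)-\Gamma_{a,\varepsilon_1\rho}(x_T,\cdot),v_1\rangle.$$
Since $|x_T^*-x_T|=o(\rho)$, this function vanishes off $T$. By (2.6) it satisfies the size bounds of Lemma 2.3(b). By (2.8),
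$$\sigma_T^2=\mu\xi_T^2=(1+o(1))\,\frac{\beta\log L}{2\pi},$$
uniformly in $T$ and $a$.

Given $\mathcal F_\rho$, the events
$$\alpha_n\xi_T\ge\sigma_T\sqrt{2(1-2\tau)L}$$
are independent, and each has probability at least $n^{-1+2\tau-o(1)}$. When there are at least $\rho^{-2(1-\tau)}$ admissible squares, the conditional probability that none occurs is at most $\exp(-n^{\tau/2})$. This is summable over $a$ and $n$.

By (2.9), $W_{\varepsilon_1\rho}(x_T^*)-W_{\varepsilon_1\rho}(x_T)=O(\sqrt L)$. Therefore, eventually, for each $a$ under consideration some square $T$ satisfies
$$|W_a(x_T^*)-W_a(x_T)|\ge(1-o(1))\Big(\frac{(1-2\tau)\beta\,L\log L}\pi\Big)^{1/2}. \tag{3.6}$$

Take $u=\hat F_n(x_T)$. By (2.20), $u\in A$, $x_T\in\partial\hat\psi_n(u)$ and $|\hat Q_n(u)-x_T|\le C\ell$. Applying (2.3) with $x'=x_T$ and comparing with (3.5), we get
$$|Q(u)-x_T^*|\le C\ell\sqrt{\log L}.$$
The modulus estimate in (2.9) now gives
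$$W_a(Q(u))-W_a(\hat Q_n(u))=W_a(x_T^*)-W_a(x_T)+O\big(\sqrt{L\log\log L}\big).$$
The error is $o(\sqrt{L\log L})$. By (3.3), the right side of (3.6) is therefore a lower bound for $\|\hat R_n\|$.

Combining this with (3.4) and letting $\eta,\tau\downarrow0$ along sequences proves (3.2). $\square$

**Remark.** For $L/\sqrt n\le\lambda\le n^{-1/3}$, formulas (3.3) and (2.9) give $\|\hat R_n\|=O(\sqrt{\log n})$ almost surely. We have not determined the exact order in this range.

## 4. Some applications

The assumptions of Theorem 3.1 remain in force.

(i) **A Bahadur representation with independent summands.** By (2.4), with $x=Q(u)$,
$$\hat V_n(u)=-\frac{\Sigma(x)}{\sqrt n}\sum_{i=1}^n\big\{\Gamma_{a,1}(x,X_i)-\mathbf E\,\Gamma_{a,1}(x,X_1)\big\}+R_n^*(u),$$
where $\|R_n^*-\hat R_n\|=O(\sqrt{\log n})$. Hence $R_n^*$ also obeys (3.2). By Theorem 2.2, its norm is of smaller order than that of the linear term, even without smoothing.

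(ii) **The range of robustness.** We have $\beta_n(\lambda_n)\to\frac12$ if and only if $\lambda_n\le n^{-1/2}(\log n)^{1/2+o(1)}$. Within Condition 2.2, this is therefore necessary and sufficient for (1.5). Since (3.2) is uniform in $\lambda$, it also covers every data-dependent bandwidth in $[0,n^{-1/3}]$.

(iii) **The gain from smoothing.** By Theorem 2.2, the uniform error at $\lambda=n^{-1/3}$ is almost surely asymptotic to two thirds of the unsmoothed error. This holds for both the d.f. and the quantile function, for every kernel satisfying Condition 2.2.

(iv) **Long displacements in optimal matching.** Let $\mu$ be uniform on the unit square $\Omega$ and let $\lambda=0$. Then (1.6) becomes
$$\sup_{u\in A}|\hat Q_n(u)-u|\sim\frac{\log n}{2\sqrt{\pi n}}\quad\text{a.s.}$$
Leighton and Shor [19] showed that, with high probability, the least possible maximal displacement is of order $n^{-1/2}(\log n)^{3/4}$. The quadratic optimal transport exceeds it by a factor of order $(\log n)^{1/4}$ already inside $A$.
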